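\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ad}{ad}

\title{\bf Obstructions to Finite-Dimensional Realization\\
of Linearizing Feedback for Hyperbolic PDEs\\ with Volterra Nonlinearities}
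\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transport PDE with a spatial Volterra nonlinearity can be feedback linearized
from the boundary. The controller is a Volterra series, which can be infinite
even when the nonlinearity is generated by one ODE in the spatial variable. We
ask whether the controller is also generated by finitely many spatial ODEs. We
consider nonzero nonlinearities that have no terms below second order, obey the
usual factorial bound, and are spatially invariant, with kernels that are entire
functions of the differences of their arguments. For every such plant, no
finite-dimensional ODE generates the linearizing transformation. For all domain
lengths outside a countable set, the same holds for the scalar feedback law,
even if $x$-dependent coefficients and nondegenerate two-point boundary
conditions are allowed: the Hessian of the feedback has unbounded rank across
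every interior point. No length is exceptional if the plant has a dominant
Volterra order, in particular if it has only one order.

For the nonlinearity $\frac12(\int_0^xu)^2$, a control-affine initial value
problem that matches the feedback through order $M$ needs at least
$\lfloor M/2\rfloor$ states. Two explicit plants outside the class have
controllers with a single state.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Krstic \cite{K} recently extended feedback linearization by Volterra series from
parabolic PDEs \cite{VK} to first-order hyperbolic PDEs. His example has the
nonlinearity $\frac12v^2$, where $v_x=u$ and $v(0)=0$. The plant takes one line
to write, whereas its controller has infinitely many kernels.

The number of kernels is a poor measure of complexity, since one Riccati
equation already generates an infinite Volterra series. Realization theory
measures complexity by the dimension of a state space. If the controller had a
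finite-dimensional realization in $x$, one sweep across the domain would
evaluate it exactly, with no kernels and no truncation. This can happen: the
plant $u_t=u_x+e^{v}$ is linearized by $w=u+\zeta$, where
$\zeta_x=1+u\zeta+\frac12\zeta^2$ and $\zeta(0)=0$. We ask whether it happens
for the spatially invariant plants in the class of \cite{K}.

\paragraph{Problem formulation.}
Consider
\begin{equation}\label{eq:plant}
u_t=u_x+F[u],\quad x\in[0,L),\qquad u(L,t)=U(t),
\end{equation}
where
\begin{equation}\label{eq:F}
F[u](x)=\sum_{n\ge2}\int_{T_n(x)}f_n(x,\xi_1,\dots,\xi_n)\prod_{i=1}^nu(\xi_i)\,d\xi
\end{equation}
and $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$. The backstepping operator $K$
of \cite{K} is the series of the same form, with kernels $k_n$, for which
\begin{equation}\label{eq:matching}
(\partial_t-\partial_x)K[u]=F[u]
\end{equation}
along solutions. It does not depend on $L$. The transformation $w=u-K[u]$ and
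the feedback
\begin{equation}
U=\cU_L[u]:=K[u](L)
\end{equation}
give $w_t=w_x$, $w(L,t)=0$. This feedback is intrinsic to the plant: a small
solution that vanishes at time $L$ must have $w(L,t)=0$ for almost all $t<L$,
so its input is $\cU_L[u(\cdot,t)]$.

\begin{definition}[Realization]\label{def:real}
A functional $\cU$ has an \emph{$N$-dimensional realization} if, for all small
$u\in L^\infty(0,L)$,
\begin{equation}\label{eq:real}
\cU[u]=\kappa(\zeta(0),\zeta(L)),\qquad
\zeta_x=g(x,\zeta,u(x)),\qquad \Gamma(\zeta(0),\zeta(L))=0 .
\end{equation}
Here $\zeta$ and $\Gamma$ take values in $\R^N$, the maps $g,\Gamma,\kappa$ are
smooth, and $\zeta$ is the continuation of a solution for $u=0$ at which the
linearized boundary value problem has only the zero solution.
\end{definition}

The definition includes sweeps in either direction and finite cascades of
sweeps. It asks only for the single number $\cU[u]$. Every linear feedback
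$\int_0^Lk(\xi)u(\xi)\,d\xi$ with a smooth gain has a realization with $N=1$,
however complicated the gain is, so any obstruction must be nonlinear.

\paragraph{Summary of the paper's approach and results.}
We assume that $F\ne0$ and that its kernels are entire functions of the gaps
$x-\xi_1,\dots,\xi_{n-1}-\xi_n$, with at most factorial growth in $n$
(Assumption~\ref{ass}). We prove that, for all $L$ outside a countable set,
$\cU_L$ has no realization of any dimension. The exceptional set is empty under
a condition that is read off from the orders of vanishing of the $f_n$. The
condition holds if $F$ has a single Volterra order, and also if $F$ is a
polynomial in $\int_0^xu$. For the operator $K$ no length is exceptional.

The proof has three parts. First, a realization bounds the rank of the Hessian
of $\cU_L$ across a point of the domain. By analytic continuation and rescaling,
the bound passes to the flow of a homogeneous leading part $h$ of $F$. Second,
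differentiation along $h$ has no Darboux polynomials in the ring of spatially
invariant iterated integrals. This is the central step, and it is proved by
descent on the length of $h$. Third, the absence of Darboux polynomials implies
that infinitely many coefficients of the linearized flow are functionally
independent, which contradicts the rank bound.

\paragraph{Relation to work on PDE feedback linearization.}
For a Chen--Fliess subclass, \cite{K} replaces the kernel PDEs by an infinite
cascade of scalar ODEs for the coefficients of the kernels. The sequels
\cite{K1,K2} implement the controller approximately, by truncation and by
neural operators. These works leave open whether the series can be summed by a
finite system. Our results apply to every nonzero constant-coefficient plant in
that subclass, including the example of \cite{K}.

\paragraph{Relation to realization theory.}
Realizability of a Volterra series is characterized in \cite{DIR} for bilinear
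systems and, through the Lie rank, in \cite{F83} for analytic systems. These
criteria take the series as given, whereas $K$ is known only through a recursion,
and they do not address boundary value problems. We use the rank of the mixed
Hessian, which Abelson \cite{Ab} introduced as a lower bound on the exchange of
real numbers between two processors. Lemma~\ref{lem:real} adapts his idea.

\paragraph{Relation to integrability and feedback symmetries.}
For $F=P(\int_0^xu)$, the plant is the equation $v_{\xi t}=P(v)$ in
characteristic coordinates. Among the nonlinear equations of this form, only
Liouville's is integrable by the method of Darboux; see \cite{ZS}.
Theorem~\ref{thm:darboux} is a non-integrability statement of a related kind. It
allows any homogeneous polynomial kernel and admits nonlocal integrals.
Lemma~\ref{lem:long} is close in spirit to the theorem of Respondek and Tall
\cite{RT} on the absence of stationary symmetries, but it needs no controllable
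linearization. The derivations $D_\phi$ below are the infinitesimal form of the
output feedback group of \cite{GD}; see \cite{Fo}. The use of torsion-free
modules in Section~\ref{sec:rank} follows Fliess's view of controllability
\cite{F90}.

\paragraph{Organization of the paper.}
Section~\ref{sec:cut} introduces the cut rank, and Section~\ref{sec:reduction}
reduces the problem to a homogeneous plant. Sections~\ref{sec:algebra}
and~\ref{sec:darboux} contain the descent. Section~\ref{sec:rank} bounds the rank
for the homogeneous plant from below. Section~\ref{sec:main} gives the main
result. Section~\ref{sec:example} quantifies it for the example of \cite{K}, and
Section~\ref{sec:sharp} presents two plants with one-state controllers.

\section{Backstepping Feedback and Its Cut Rank}\label{sec:cut}

\begin{assumption}\label{ass}
The series \eqref{eq:F} is not zero. Each $f_n$ is an entire function of the
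gaps $x-\xi_1,\dots,\xi_{n-1}-\xi_n$. For each $L>0$ there are $C_f,\rho_f>0$
such that $|f_n|\le n!\,C_f\,\rho_f^{1-n}$ on $T_n(x)$ for all $n\ge 2$ and
$x\le L$.
\end{assumption}

\begin{remark}
The assumption covers every nonzero $F$ that is the output of an analytic,
autonomous, control-affine ODE in $x$, started at an equilibrium, with an output
map that vanishes there together with its differential. The kernels of such a
system are exponential polynomials in the gaps.
\end{remark}

We need two facts about $K$. The first is that \emph{each $k_n$ is entire in
$(x,\xi_1,\dots,\xi_n)$}. This follows by induction from the recursion in
\cite[Section~3]{K}, which builds $k_n$ from plant kernels and lower-order
kernels by finitely many products, linear substitutions, and integrations with
limits linear in the variables.

The second is a formula for $\cU_L$. The input does not affect the triangle
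$x+t\le L$. There, put $p(\xi,t)=u(\xi-t,t)$, and keep $p$ constant in $t$ for
$t\ge\xi$. Let $\chi_t$ be the indicator function of $(t,L)$. Spatial invariance
turns \eqref{eq:plant} into an ODE for $p$. Integrating \eqref{eq:matching} along
$x+t=L$ and using $K[u](0)=0$, we obtain, order by order in the initial state
$u$,
\begin{equation}\label{eq:flow}
\cU_L[u]=-\int_0^LF[\chi_tp(\cdot,t)](L)\,dt,\qquad
p_t=F[\chi_tp],\qquad p(\cdot,0)=u .
\end{equation}
By the growth bound, $F$ is holomorphic from a ball of complex $L^1(0,L)$ into
$C[0,L]$, and it vanishes to second order. Picard iteration shows that $\cU_L$
is holomorphic near $0$ in $L^1$, and Cauchy's estimates give
$|k_n(L,\cdot)|\le n!\,C^n$. For small $u$, the Hessian $d^2\cU_L[u]$ therefore
has the continuous kernel
\begin{equation}\label{eq:H}
H_L[u](\xi,\eta)=\sum_{n\ge0}\int_{T_n(L)}
k_{n+2}\bigl(L,(y,\xi,\eta)^{\downarrow}\bigr)\prod_{i=1}^nu(y_i)\,dy,
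\end{equation}
where $\downarrow$ denotes decreasing rearrangement.

\begin{definition}[Cut rank]
Let $\cU$ be $C^2$ near $0\in L^\infty(0,L)$, and let $x_0\in(0,L)$. The
\emph{cut rank} $\rk_{x_0}\cU\in\{0,1,\dots,\infty\}$ is the upper limit, as
$u\to0$, of the rank of the bilinear form $d^2\cU[u]$ on
$L^\infty(0,x_0)\times L^\infty(x_0,L)$.
\end{definition}

Write $u_-$ and $u_+$ for the restrictions of $u$ to the two sides of $x_0$.

\begin{lemma}[Realizations have finite cut rank]\label{lem:real}
Let $\cU$ be $C^2$ near $0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\cU$ has an $N$-dimensional realization, then $\rk_{x_0}\cU\le2N$ for
every $x_0$.
\item If $\cU[u]=G(\pi(u_-),u_+)$ near $0$, with $\pi$ continuous and
$\R^N$-valued and $G$ arbitrary, then $\rk_{x_0}\cU\le N$. The same holds with
the two sides exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\mu=\zeta(x_0)$, a smooth function of $u$. Solving the ODE from $x_0$
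gives $\zeta(0)=Q_-(\mu,u_-)$ and $\zeta(L)=Q_+(\mu,u_+)$. A variation $\varphi$
of $u_+$ enters the linearization of \eqref{eq:real} only through the vector
$d_{u_+}Q_+(\mu,u_+)\varphi$. Hence
$d_{u_+}\cU=\nu^{T}d_{u_+}Q_+(\mu,u_+)$ for a smooth $\nu(u)\in\R^N$. The
right-hand side depends on $u_-$ only through $(\mu,\nu)\in\R^{2N}$.

(ii) Suppose that the rank at a small $u$ exceeds $N$, and fix $u_+$. There are
directions $\varphi_0,\dots,\varphi_N$ such that
$u_-\mapsto(d_{u_+}\cU\,\varphi_j)_{j=0}^N$ is a local diffeomorphism on an
affine subspace of dimension $N+1$. This map factors through $\pi$. Thus $\pi$
is injective on an open subset of $\R^{N+1}$, contrary to invariance of domain.
\end{proof}

We say that a Volterra series on $(0,L)$, convergent or not, has \emph{property
$(P_N)$} if its Hessian kernel satisfies
\begin{equation}\label{eq:det}
\det\bigl(H[u](\xi_a,\eta_b)\bigr)_{a,b=0}^N=0,\qquad
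0<\xi_0<\dots<\xi_N<\eta_0<\dots<\eta_N<L,
\end{equation}
at every order in $u$.

\begin{lemma}[Continuation in the cut and in the length]\label{lem:cont}
Let Assumption~\ref{ass} hold. If $\rk_{x_0}\cU_L\le N$ for one $x_0$, then
$\cU_L$ has property $(P_N)$. The set of $L$ for which $\cU_L$ has $(P_N)$
either is $(0,\infty)$ or has finitely many points in each bounded interval.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, the term of order $n$ of the determinant is
$\int_{T_n(L)}\delta_n(L,y,\xi,\eta)\prod u(y_i)\,dy$. For each interlacing of
the $y_i$ with the $\xi_a$ and $\eta_b$, the kernel $\delta_n$ is a finite sum of
products of the $k_j$, so it is entire in $(L,y,\xi,\eta)$. If
$\rk_{x_0}\cU_L\le N$, it vanishes wherever $\xi_N<x_0<\eta_0$. For each
interlacing this is a nonempty open set of $(y,\xi,\eta)$, so the entire function
$\delta_n(L,\cdot)$ is zero. This proves $(P_N)$. Conversely, $(P_N)$ makes all
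these functions vanish at the given $L$, and the second assertion follows from
the identity theorem in $L$.
\end{proof}

\section{Reduction to a Homogeneous Plant}\label{sec:reduction}

For $f_n\neq0$, let $\ell_n-n$ be the degree of the lowest nonzero homogeneous
part of its Taylor series in the gaps. Let $h_n$ be the Volterra operator of
order $n$ with that part as its kernel.

\begin{definition}[Dominant order]
An order $m$ with $f_m\ne0$ is \emph{dominant} if $\ell_m/(m-1)<\ell_n/(n-1)$
for every other $n$ with $f_n\ne0$.
\end{definition}

For $h=h_m$, let $\Phi_t[q]$ be the solution of $\dot q=h[q]$ on $[0,1]$ with
initial value $q$, as a formal series in $q$. Put $J_h[q]=\Phi_1[q](1)-q(1)$.

\begin{lemma}[Rescaling at the controlled boundary]\label{lem:scale}
Let Assumption~\ref{ass} hold. Then $J_{h_m}$ has property $(P_N)$ in each of
the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
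\item $m$ is the least order with $f_m\ne0$, and $\cU_L$ has $(P_N)$ for all $L$;
\item $m$ is dominant, and $\cU_L$ has $(P_N)$ for one $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u=0$ on $(0,L-\epsilon)$ and $u(L-\epsilon+\epsilon y)=\lambda q(y)$ for
$y\in(0,1)$. With $t=L\tau$, the ODE in \eqref{eq:flow} becomes
\begin{equation}\label{eq:scaled}
q_\tau=\sum_n L\,\epsilon^{\ell_n}\lambda^{n-1}\,F_n^\epsilon[\tilde\chi_\tau q],
\qquad 0\le\tau\le1 .
\end{equation}
The kernel of $F_n^\epsilon$ tends uniformly to that of $h_n$ as $\epsilon\to0$,
and the indicator function $\tilde\chi_\tau$ equals $1$ for $\tau<1-\epsilon/L$.
The functional $-\lambda^{-1}\cU_L[u]$ is the integral over $\tau$ of the
right-hand side of \eqref{eq:scaled} at $y=1$. As a functional of $q$, it
inherits $(P_N)$.

Impose $L\epsilon^{\ell_m}\lambda^{m-1}=1$ and let $\epsilon\to0$. In case (a),
take $\lambda=e^{-1/\epsilon}$ and let this relation determine $L$. The $n$th
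coefficient in \eqref{eq:scaled} is then $\epsilon^{\ell_n-\ell_m}\lambda^{n-m}$.
In case (b), keep $L$ fixed. The $n$th coefficient is then a constant times
$\epsilon^{\ell_n-\ell_m(n-1)/(m-1)}$. In both cases it tends to zero for
$n\ne m$, and $\epsilon/L\to0$.

Each order in $q$ is produced by finitely many Picard steps and involves finitely
many $n$. It therefore converges to the same order of $J_{h_m}$ in the norm of
homogeneous polynomials on $L^1(0,1)$. So each kernel converges uniformly, and
\eqref{eq:det} passes to the limit at each order.
\end{proof}

\section{Algebra of Iterated Integrals}\label{sec:algebra}

Let $\cA$ be the real vector space whose basis is the set of words in two letters
$\la,\lb$. The empty word is $1$, and $\langle\cdot,\cdot\rangle$ is the pairing
for which the words are orthonormal. Words act on smooth functions $u$ by
\[
1[u]=1,\qquad (\omega\la)[u](x)=\int_0^x\omega[u],\qquad
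(\omega\lb)[u](x)=\int_0^x\omega[u]\,u .
\]
The pointwise product of these operators is the shuffle product, which makes
$\cA$ a commutative algebra. Juxtaposition of words and Lie polynomials denotes
concatenation. A word has a \emph{length} $|\omega|$ and a \emph{degree}, the
number of its letters $\lb$. \emph{Homogeneous} means homogeneous in both.

Let $\cA^\circ$ be the span of $1$ and the words that begin with $\lb$. The word
$\lb\la^{p_{n-1}}\cdots\lb\la^{p_0}$ is the Volterra operator with kernel
$\prod_j(\xi_j-\xi_{j+1})^{p_j}/p_j!$, where $\xi_0=x$. So $\cA^\circ$ consists
of the spatially invariant elements, and $h_n\in\cA^\circ$ is homogeneous of
length $\ell_n$ and degree $n$.

Adjoin variables $u_0,u_1,\dots$, of length $0$ and degree $1$, which stand for
$u(x),u'(x),\dots$, and put
\[
\cR=\cA[u_0,u_1,\dots],\qquad \cR^\circ=\cA^\circ[u_0,u_1,\dots].
\]
An element of $\cR$ is determined by its values $c[u](x)$, and an element of
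$\cR^\circ$ by its values at $x=1$. Indeed, the kernels of distinct words are
linearly independent, and any finite jet of $u$ at $x$ can be prescribed by a
perturbation that is small in $L^1$.

We use two classical theorems; see \cite{Re}. By Ree's theorem, an element of
$\cA$ is a Lie polynomial if and only if it is orthogonal to $1$ and to all
shuffle products of two nonempty words. By Radford's theorem, $\cA$ is the
polynomial ring on the Lyndon words. With the order $\lb<\la$, every Lyndon word
other than $\la$ begins with $\lb$, and $\lb\la^{i}$ is Lyndon for each $i\ge0$.

Three kinds of derivations act on these algebras.
\begin{itemize}
\item On $\cA$, let $X$ and $Y$ delete a final $\la$ and a final $\lb$,
respectively, and annihilate the other words. The $x$-derivative on $\cR$ is
$\partial$, where $\partial=X+u_0Y$ on $\cA$ and $\partial u_j=u_{j+1}$.

\item For a Lie polynomial $Z$, define $R_Z$ by
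$\langle R_Zc,\omega\rangle=\langle c,Z\omega\rangle$ and $R_Zu_j=0$. Thus
$R_\la$ and $R_\lb$ delete an initial letter, and $R_{[Z,W]}=[R_W,R_Z]$. Each
$R_Z$ commutes with $X$, $Y$, and $\partial$.

\item For $\phi\in\cA$, let $D_\phi$ be the derivative with respect to $u$ in the
direction $\phi[u]$. It commutes with $\partial$, and
\[
D_\phi u_0=\phi,\qquad D_\phi(\omega\la)=(D_\phi\omega)\la,\qquad
D_\phi(\omega\lb)=(D_\phi\omega)\lb+(\omega\cdot\phi)\la ,
\]
where the dot is the shuffle product.
\end{itemize}
We have $\cR^\circ=\ker R_\la$. In the Lyndon generators, $R_\la$ is the partial
derivative with respect to $\la$, so $\cR^\circ$ is also a polynomial ring.

\begin{lemma}[Commutators]\label{lem:comm}
Let $Z$ be a homogeneous Lie polynomial and let $\phi\in\cA$ be homogeneous.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|Z|\le|\phi|$, then $[R_Z,D_\phi]=D_{R_Z\phi}$.
\item If $|Z|>|\phi|$, then $R_Z\phi=0$ and $[R_Z,D_\phi]=R_W$, where $W$ is zero
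or a homogeneous Lie polynomial of length $|Z|-|\phi|$.
\item $[R_\la,D_1]=R_\lb$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivation $S=[R_Z,D_\phi]-D_{R_Z\phi}$ preserves $\cA$, commutes with
$\partial$, and annihilates $u_0$. Hence it annihilates every $u_j$ and commutes
with $X$ and $Y$. Put $W=\sum_\omega\langle S\omega,1\rangle\,\omega$. Since $S$
commutes with the deletion of any suffix,
$\langle Sc,\omega\rangle=\langle c,W\omega\rangle$ for $c\in\cA$. Since $S$ is a
derivation, $W$ satisfies Ree's criterion. Finally, $S$ lowers the length by
$|Z|-|\phi|$ and changes the degree by a fixed amount. So $W$ is homogeneous of
that length, and $W=0$ if the length is not positive. For $Z=\la$ and $\phi=1$,
the relations $D_1\lb=\la$ and $D_1\la=0$ give $W=\lb$.
\end{proof}

\section{Absence of Darboux Polynomials}\label{sec:darboux}

Call $h$ \emph{admissible} if it is a nonconstant homogeneous element of
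$\cA^\circ$. Degree one is allowed in this section. Then $R_\la h=0$ and
$R_\lb h\ne0$. Let $\cB_h$ be the smallest unital subalgebra of $\cA$ that
contains $h$ and is stable under $X$, $Y$, and $D_h$. By
Lemma~\ref{lem:comm}(i), $R_\la$ commutes with $D_h$. Hence $D_h$ preserves
$\cR^\circ$, and $\cB_h\subset\cA^\circ$. Throughout the section, $Z$ denotes a
homogeneous Lie polynomial.

\begin{lemma}[Descent step]\label{lem:step}
Let $h$ be admissible, and let $\fS$ be a real Lie algebra of derivations of
$\cR$ that contains $D_h$. Suppose that some $R_Z\in\fS$ does not vanish on
$\cB_h$. Then $Z$ can be chosen so that $R_Z\in\fS$ and $\phi:=R_Zh\neq0$. For
this choice, $D_\phi\in\fS$ and $|\phi|<|h|$.
\end{lemma}

\begin{proof}
Take a shortest $Z$ with $R_Z\in\fS$ and $R_Z\cB_h\ne0$, and suppose $R_Zh=0$.
By Lemma~\ref{lem:comm}, the element $[R_Z,D_h]$ of $\fS$ is zero or equals $R_W$
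with $W$ shorter than $Z$. In both cases it vanishes on $\cB_h$. So
$\cB_h\cap\ker R_Z$ is a unital subalgebra that contains $h$ and is stable under
$X$, $Y$, and $D_h$. It must equal $\cB_h$, a contradiction. Hence $R_Zh\ne0$,
and Lemma~\ref{lem:comm}(i) gives $D_\phi=[R_Z,D_h]$.
\end{proof}

We apply the descent twice, first to the stabilizer of $\cB_h$ and then to the
stabilizer of a principal ideal.

\begin{lemma}[Long brackets act nontrivially]\label{lem:long}
If $h$ is admissible, there are arbitrarily long $Z$ with $R_Z\cB_h\ne0$.
\end{lemma}

\begin{proof}
Let $h$ be a shortest counterexample. Since $R_\lb h\ne0$, there is a longest $Z$
with $R_Z\cB_h\neq0$. For any word $\omega$, moving $Z$ to the left one letter at
a time expresses $\omega Z-Z\omega$ as a sum of terms $W\tilde\omega$, with $W$ a
homogeneous Lie polynomial longer than $Z$. Therefore
\[
\langle R_Zc,\omega\rangle=\langle c,Z\omega\rangle=\langle c,\omega Z\rangle,
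\qquad c\in\cB_h .
\]
So $R_Z$ agrees on $\cB_h$ with a noncommutative polynomial in $X$ and $Y$, and
it preserves $\cB_h$.

Apply Lemma~\ref{lem:step} to the Lie algebra of all derivations that preserve
$\cB_h$. We obtain a nonzero homogeneous $\phi\in\cB_h$, shorter than $h$, such
that $D_\phi$ preserves $\cB_h$. If $\phi$ is not constant, it is admissible and
$\cB_\phi\subset\cB_h$, so it is a shorter counterexample. If $\phi$ is constant,
then $D_1$ preserves $\cB_h$. Since $R_\la$ vanishes on $\cB_h$, so does
$R_\lb=[R_\la,D_1]$. This contradicts $R_\lb h\ne0$.
\end{proof}

\begin{theorem}[No Darboux polynomials]\label{thm:darboux}
Let $h$ be admissible. If a nonzero $Q\in\cR^\circ$ divides $D_hQ$, then $Q$ is
constant. Consequently, if $g$ belongs to the fraction field $\FF$ of
$\cR^\circ$ and $D_hg\in\cR^\circ$, then $g\in\cR^\circ$.
\end{theorem}

\begin{proof}
Let $\fS$ be the Lie algebra of derivations $S$ with $SQ\in Q\cR$. It contains
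$D_h$. It also contains $R_\la$ and all $R_Z$ with $Z$ sufficiently long, because
these annihilate $Q$.

\emph{Step 1: $R_\lb\in\fS$.} Let $\phi$ be a shortest nonzero homogeneous
element of $\cA$ with $D_\phi\in\fS$, and suppose that $\phi$ is not constant.
Then $D_{R_\la\phi}=[R_\la,D_\phi]\in\fS$, so $R_\la\phi=0$ and $\phi$ is
admissible. Lemmas~\ref{lem:long} and~\ref{lem:step} now produce a shorter
element, a contradiction. Hence $D_1\in\fS$ and $R_\lb=[R_\la,D_1]\in\fS$.

\emph{Step 2: $Q$ contains no integrals.} The ring $\cR$ is a domain graded by
length, and $R_\lb$ lowers the length. So $Q\mid R_\lb Q$ forces $R_\lb Q=0$.
Together with $R_\la Q=0$, this gives $Q\in\R[u_0,u_1,\dots]$.

\emph{Step 3: Reduction to a linear plant.} Choose a word that occurs in $h$.
Delete the letters preceding its last $\lb$ by applying $R_\la$ and $R_\lb$ to
$h$ in the corresponding order. The result is nonzero and homogeneous of degree
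one. Then apply $R_\la$ as many times as possible without obtaining zero. This
leaves a nonzero multiple of $\psi=\lb\la^{s-1}$ for some $s\ge1$, and
$D_\psi\in\fS$ by Lemma~\ref{lem:comm}(i).

Write $u_{-i}=\lb\la^{i-1}$ for $i\ge1$. The $u_j$, $j\in\mathbb Z$, are among
the free generators of $\cR$, and $\partial u_j=u_{j+1}$. Thus $Q$ divides
\[
D_\psi Q=\sum_{j\ge0}\frac{\partial Q}{\partial u_j}\,u_{j-s}.
\]
Suppose that $Q$ is not constant, and let $k$ be the least index with
$\partial Q/\partial u_k\ne0$. The variable $u_{k-s}$ does not occur in $Q$.
Differentiating with respect to it shows that $Q$ divides
$\partial Q/\partial u_k$, which is impossible.

\emph{Step 4: Rational functions.} Let $g=P/Q$ in lowest terms, with
$D_hg\in\cR^\circ$. The identity $Q\,D_hP-P\,D_hQ=Q^2D_hg$ gives $Q\mid D_hQ$,
so $Q$ is constant.
\end{proof}

\section{Homogeneous Plant: Unbounded Rank}\label{sec:rank}

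Fix an admissible $h$ of degree $m\ge2$ and write $D=D_h$. This derivation raises
the degree by $m-1$. Let $\mathcal E=\FF((\partial^{-1}))$ be the division ring
of formal pseudodifferential operators $\sum_{j\le j_0}g_j\partial^j$, with the
rule $\partial^j\circ g=\sum_{i\ge0}\binom ji(\partial^ig)\,\partial^{j-i}$.

The Fr\'echet derivative of $c\in\cR^\circ$ has a \emph{symbol}
$c'\in\mathcal E$. Its standard properties are collected in
Lemma~\ref{lem:symbol} of Appendix~\ref{app:symbol}. In particular,
\[
V:=h'=\gamma\,\partial^{-r}+\text{lower order},\qquad r\ge1,\quad\gamma\ne0,
\]
and the coefficients of $V$ are elements of $\cR^\circ$ of degree $m-1$. Put
$\nabla P=DP+P\circ V$, where $D$ acts on coefficients. Then $\nabla$ is a
\emph{connection}: it is additive, and $\nabla(gP)=(Dg)P+g\nabla P$ for
$g\in\FF$. The chain rule reads $(Dc)'=\nabla c'$.

The flow of $h$ is $\Phi_t=e^{tD}u_0$. Its symbol
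\[
\Psi(t)=e^{t\nabla}1=1+\sum_{j\ge1}\psi_j(t)\,\partial^{-j},
\qquad\psi_j\in\cR^\circ[[t]],
\]
satisfies $e^{t\nabla}P=(e^{tD}P)\circ\Psi$. Hence
\begin{equation}\label{eq:Psi}
\dot\Psi=(e^{tD}V)\circ\Psi,\qquad\Psi(0)=1 .
\end{equation}

\begin{theorem}[Unbounded rank for the homogeneous flow]\label{thm:rank}
If $h$ is admissible of degree $m\ge2$, then $J_h$ has property $(P_N)$ for no
$N$.
\end{theorem}

\begin{proof}
Suppose that $(P_N)$ holds, and put $j_\nu=r+\nu(r+1)$ for $\nu=0,\dots,N$.

\emph{Step 1: A linear relation.} The coefficient of $t^k$ in $\Phi_t$ has degree
$1+k(m-1)$. So \eqref{eq:det} holds for $\Phi_t[u](1)-u(1)$ as an identity of
power series in $t$. Take $u$ smooth, differentiate the determinant any number of
times in each $\xi_a$ and $\eta_b$, and let all these variables tend to $1$. By
Lemma~\ref{lem:symbol}(iv), all minors of size $N+1$ vanish in the matrix whose
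$(i,j)$ entry, $i,j\ge1$, is the coefficient of $\partial^{-i}$ in $\psi_j'$. Any
$N+1$ columns are therefore dependent over $\FF((t))$. Hence there are
$c_\nu\in\FF[[t]]$, not all zero at $t=0$, such that
\begin{equation}\label{eq:relation}
\sum_{\nu=0}^Nc_\nu(t)\,\psi_{j_\nu}'(t)
\quad\text{contains no negative powers of }\partial .
\end{equation}

\emph{Step 2: A nilpotent Lie algebra.} Give $y^i\partial_y^{-j}$ the weight
$i+j$. Composition of pseudodifferential operators in $y$ adds weights. Let
$\mathcal N$ be the real algebra spanned by these monomials with $i\ge0$ and
$j\ge1$, modulo those of weight greater than $j_N$. It is finite-dimensional and
nilpotent. Let $\pi_j$ extract the coefficient of $y^0\partial_y^{-j}$. Taylor
expansion,
\[
g\,\partial^{-j}\longmapsto\sum_{i\ge0}\frac{\partial^ig}{i!}\,y^i\partial_y^{-j},
\qquad j\ge1,
\]
is a homomorphism into $\FF\otimes\mathcal N$. Let $A$ be the image of $V$, let
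$G(t)-1$ be the image of $\Psi(t)-1$, and put $A_t=e^{tD}A$. By \eqref{eq:Psi},
\begin{equation}\label{eq:G}
\dot G=A_tG,\qquad G(0)=1,\qquad\psi_j=\pi_j(G)\quad(1\le j\le j_N).
\end{equation}
Write $A=\sum_\alpha a_\alpha e_\alpha$, a finite sum in which
$e_\alpha\in\mathcal N$ and the $a_\alpha\in\cR^\circ$ have degree $m-1$ and are
linearly independent over $\R$. Let $\fk\subset\mathcal N$ be the Lie algebra
generated by the $e_\alpha$.

Since $m\ge2$, the element $\gamma$ is not constant, so $\gamma'\ne0$. The symbols
$(\partial^i\gamma)'=\partial^i\circ\gamma'$ have distinct orders, so the
$\partial^i\gamma$ are linearly independent over $\R$. For $k=0,1$, apply to $A$ a
real linear functional on $\cR^\circ$ that sends $\partial^i\gamma$ to
$\delta_{ik}$. We find in $\fk$ elements
\[
E_0=\partial_y^{-r}+\text{lower order},\qquad
E_1=y\,\partial_y^{-r}+\text{lower order}.
\]
The order of a commutator is less than the sum of the orders, and
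$[y\partial_y^{-r},\partial_y^{-s}]=s\,\partial_y^{-r-s-1}$. So the leading term
of $\ad_{E_1}^\nu E_0$ is a nonzero multiple of $\partial_y^{-j_\nu}$. It follows
that
\begin{equation}\label{eq:indep}
\pi_{j_0},\dots,\pi_{j_N}\ \text{are linearly independent on }\fk .
\end{equation}

\emph{Step 3: An extension with no finite-dimensional invariant subspace.} Choose
a basis $b_1,\dots,b_d$ of $\fk$ with
$[\fk,b_i]\subset\operatorname{span}(b_1,\dots,b_{i-1})$. Adjoin independent
vectors $\theta_i$ to form the $\FF$-vector space
$\mathcal M=\mathcal E\oplus\bigoplus_i\FF\theta_i$, and put
$\theta=\sum_i\theta_i\otimes b_i$. Extend the connection by
\begin{equation}\label{eq:theta}
\nabla\theta=A'+[A,\theta],\qquad A'=\sum_\alpha a_\alpha'\otimes e_\alpha .
\end{equation}
Here and in Step~4, products are taken in $\R\oplus\mathcal N$, and coefficients
from $\FF$ act on $\mathcal M$ as scalars. An element of $\mathcal M$ is
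$e=P+\sum_i\beta(b_i)\theta_i$, with $P\in\mathcal E$ and $\beta:\fk\to\FF$
linear. The two components of $\nabla e$ are
\begin{equation}\label{eq:components}
DP+P\circ V+\sum_\alpha\beta(e_\alpha)\,a_\alpha'
\qquad\text{and}\qquad
D\beta+\sum_\alpha a_\alpha\,\beta\circ\ad_{e_\alpha}.
\end{equation}

We claim that $\mathcal M$ has no nonzero finite-dimensional $\nabla$-invariant
subspace. List the coordinates of $e$ as $\beta(b_1),\dots,\beta(b_d)$, followed
by the coefficients of $P$ in order of decreasing powers of $\partial$. By
\eqref{eq:components}, each coordinate of $\nabla e$ is $D$ of the same
coordinate of $e$, plus an $\cR^\circ$-linear combination of earlier
coordinates. If such a subspace exists, choose in it a nonzero $e$ whose first
nonzero coordinate comes as late as possible, and scale that coordinate to $1$.
All coordinates of $\nabla e$ up to and including this position vanish, so
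$\nabla e=0$. By Theorem~\ref{thm:darboux} and induction along the list, all
coordinates of $e$ lie in $\cR^\circ$.

Let $P_0$ and $\beta_0$ be the parts of degree zero of $P$ and $\beta$. Their
coefficients are real. Elements of $D\cR^\circ$ have no terms of degree below
$m$. Taking the terms of degree $m-2$ in the first expression of
\eqref{eq:components}, and those of degree $m-1$ in the second, gives
\[
\Bigl(\sum_\alpha\beta_0(e_\alpha)\,a_\alpha\Bigr)'=0,\qquad
\sum_\alpha a_\alpha\,\beta_0\circ\ad_{e_\alpha}=0 .
\]
By Lemma~\ref{lem:symbol}(iii) and the independence of the $a_\alpha$, the form
$\beta_0$ vanishes on every $e_\alpha$ and on every $[e_\alpha,\fk]$. These span
$\fk$, so $\beta_0=0$. The first nonzero coordinate, which equals $1$, must then
belong to $P$. Thus $\beta=0$ and $P_0\ne0$. The terms of degree $m-1$ in the
first expression now give $P_0\circ V=0$, which is impossible. This proves the
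claim.

\emph{Step 4: Contradiction.} Put $\theta(t)=e^{t\nabla}\theta$. By
\eqref{eq:theta} and the chain rule, $\dot\theta(t)=A_t'+[A_t,\theta(t)]$. Taking
symbols of the coefficients in \eqref{eq:G} gives $\dot G'=A_t'G+A_tG'$. Hence
$B=\theta(t)G-G'-G\theta$ satisfies $\dot B=A_tB$ and $B(0)=0$, so $B=0$.
Applying $\pi_j$ yields
\begin{equation}\label{eq:variation}
\sum_i\pi_j(b_iG)\,e^{t\nabla}\theta_i=\psi_j'+\sum_i\pi_j(Gb_i)\,\theta_i .
\end{equation}
Choose $k$ such that all $a_\alpha$ lie in $\cA^\circ[u_0,\dots,u_k]$. This ring
is stable under $D$, so it contains all coefficients of $G$, and the
$\psi_{j_\nu}'$ have order at most $k$. Take $j=j_\nu$ in \eqref{eq:variation},
multiply by $c_\nu$, and sum. By \eqref{eq:relation}, every $t$-coefficient on
the right lies in the finite-dimensional space spanned by
$1,\partial,\dots,\partial^k$ and the $\theta_i$. By Step~3,
Lemma~\ref{lem:exp} of Appendix~\ref{app:exp} applies and gives
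\[
\sum_\nu c_\nu(t)\,\pi_{j_\nu}(b_iG(t))=0,\qquad i=1,\dots,d .
\]
At $t=0$ this contradicts \eqref{eq:indep}.
\end{proof}

\section{Main Result: No Finite-Dimensional Realization}\label{sec:main}

\begin{theorem}[Infinite cut rank of the linearizing feedback]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\mathcal X_N$ be the set of lengths $L>0$
such that $\rk_{x_0}\cU_L\le N$ for some $x_0\in(0,L)$, and let
$\mathcal X=\bigcup_N\mathcal X_N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Each $\mathcal X_N$ has finitely many points in each bounded interval. Thus
$\mathcal X$ is at most countable, and $\rk_{x_0}\cU_L=\infty$ for all
$L\notin\mathcal X$ and all $x_0\in(0,L)$.
\item If $F$ has a dominant order, then $\mathcal X$ is empty. This holds if only
one $f_n$ is nonzero, and also if $F$ is a polynomial in $\int_0^xu$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (a) fails for some $N$, then $\cU_L$ has $(P_N)$ for all $L$, by
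Lemma~\ref{lem:cont}. If $F$ has a dominant order and $L\in\mathcal X_N$, then
$\cU_L$ has $(P_N)$ for this $L$. In either case Lemma~\ref{lem:scale} gives an
order $m\ge2$ for which $J_{h_m}$ has $(P_N)$, contrary to
Theorem~\ref{thm:rank}. For a polynomial in $\int_0^xu$ we have $\ell_n=n$, so
the highest order is dominant.
\end{proof}

\begin{corollary}[Consequences for implementation]\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $L\notin\mathcal X$, then $\cU_L$ has no finite-dimensional realization.
For no $x_0$ does it depend, near $0$, on $u_-$ or on $u_+$ only through finitely
many continuous functionals.
\item If $L\notin\mathcal X$, then for each $N$ there is an $M$ such that no
functional with an $N$-dimensional realization agrees with $\cU_L$ through order
$M$ in $u$.
\item For no $L>0$ are there smooth $g,\kappa$ and a point $\zeta_0\in\R^N$ such
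that
\[
K[u](x)=\kappa(x,\zeta(x)),\qquad\zeta_x=g(x,\zeta,u),\qquad\zeta(0)=\zeta_0
\]
for all small $u$ and all $x\in[0,L]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:real}. For (ii), fix $x_0$. Choose a small
$u$, and $2N+1$ directions on each side of $x_0$, for which the corresponding
minor of $d^2\cU_L[u]$ is not zero. The same minor of $d^2\cU_L[su]$ is analytic
in $s\in[-1,1]$, so its coefficient of $s^k$ is nonzero for some $k$. A smooth
functional that agrees with $\cU_L$ through order $M=k+2$ has the same
coefficient, and its cut rank exceeds $2N$. For (iii), such a system would
realize $\cU_x$ for every $x\in(0,L]$, but $\mathcal X$ is countable.
\end{proof}

\section{The PDAE Example: A Linear Lower Bound}\label{sec:example}

The example of \cite{K} is
\begin{equation}\label{eq:pdae}
u_t=u_x+\tfrac12v^2,\qquad v_x=u,\qquad v(0,t)=0 .
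\end{equation}
It has a single Volterra order, so Corollary~\ref{cor} holds for every $L$. For
control-affine sweeps, part (ii) can be made explicit.

\begin{proposition}[States needed for a given order]
Let $\zeta_x=g_0(x,\zeta)+g_1(x,\zeta)u$, $\zeta(0)=\zeta_0\in\R^N$, be a smooth
system with a smooth output $\kappa(\zeta(L))$. If the output agrees through
order $M$ with the feedback $\cU_L$ of \eqref{eq:pdae}, then
$N\ge\lfloor M/2\rfloor$.
\end{proposition}

\begin{proof}
Let $\zeta^*$ be the terminal state for $u=0$. Let $W(s)=W_0+sW_1+\cdots$ be the
vector field $g_1(L-s,\cdot)$ pushed forward to $x=L$ by the flow of $g_0$. By
the kernel formula of \cite{LK}, the $n$th kernel of the output is
$(W(s_n)\cdots W(s_1)\kappa)(\zeta^*)$, where $s_i=L-\xi_i$. Put
$P_i=\ad_{W_1}^iW_0$. The matrix
\[
\Lambda_{ij}=(P_iP_j\kappa)(\zeta^*),\qquad 0\le i,j<\lfloor M/2\rfloor,
\]
pairs the vectors $P_i(\zeta^*)$ with the covectors $d(P_j\kappa)(\zeta^*)$, so
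its rank is at most $N$. The entry $\Lambda_{ij}$ is a universal linear
combination of the Taylor coefficients of degree $n-2$ in $s$ of the kernel of
order $n=i+j+2\le M$.

For \eqref{eq:pdae}, the rescaling in Lemma~\ref{lem:scale}(b) has
$\lambda=1/(L\epsilon^2)$, and the rescaled kernels are
$-L^{1-n}\epsilon^{2-n}k_n(L,L-\epsilon s_1,\dots,L-\epsilon s_n)$. They converge
to the kernels of $J_h$, where $h=\frac12v^2$. So the Taylor part of degree $n-2$
of $k_n$ is $-L^{n-1}$ times the $n$th kernel of $J_h$.

The functional $J_h$ is itself generated by a sweep, whose state is the function
$v(x,\cdot)\in C[0,1]$:
\[
v_x(x,t)=u(x)+\tfrac12\int_0^tv(x,\tau)^2\,d\tau,\qquad v(0,\cdot)=0,\qquad
J_h=\tfrac12\int_0^1v(1,t)^2\,dt .
\]
The same kernel formula applies to this polynomial system, with $W_0=1$ and
$W_1(v)=\int_0^tv$. So $P_i$ is the constant vector field $(-t)^i/i!$, and
\[
\Lambda_{ij}=-L^{i+j+1}\int_0^1\frac{(-t)^{i+j}}{i!\,j!}\,dt
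=-\int_0^L\frac{(-t)^i}{i!}\,\frac{(-t)^j}{j!}\,dt .
\]
This is minus the Gram matrix of linearly independent functions, so it is
nonsingular.
\end{proof}

\section{Two Plants with One-State Controllers}\label{sec:sharp}

The conclusions of Corollary~\ref{cor} can fail if $F$ has terms below second
order, or if it is not spatially invariant.

\begin{proposition}[One-state linearizing transformations]
Each of the following transformations gives $w_t=w_x$ along classical solutions,
wherever the auxiliary ODEs have solutions. All auxiliary states vanish at $x=0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For the plant $u_t=u_x+e^{v}$, $v_x=u$, take $w=u+\zeta$, where
$\zeta_x=1+u\zeta+\frac12\zeta^2$.
\item For the plant $u_t=u_x+\zeta\eta$, $\zeta_x=xu$, $\eta_x=x\zeta\eta-u$,
take $w=u-\frac12\zeta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\sigma=\zeta_t-\zeta_x$. In case (a), $\sigma_x=e^v\zeta+(u+\zeta)\sigma$
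and $\sigma(0)=-1$. The solution is $\sigma=-e^v$, so $w_t-w_x=e^v+\sigma=0$. In
case (b), $\sigma_x=x\zeta\eta-u$ and $\sigma(0)=0$. So $\sigma=\eta$, and
$w_t-w_x=\zeta\eta-\zeta\sigma=0$.
\end{proof}

Plant (a) is Liouville's equation, and the Riccati equation is a form of its
classical integral $u_x-\frac12u^2$ \cite{ZS}. It is generated by an autonomous
spatial ODE, but $u=0$ is not an equilibrium. Removing the first two Taylor terms
gives $F=e^v-1-v$, which satisfies Assumption~\ref{ass} with $f_n\equiv1$. By
Corollary~\ref{cor}(iii), its transformation is generated by no
finite-dimensional ODE. The nonlinearity of plant (b) begins at second order but
depends explicitly on $x$. Its feedback is $U=\frac12(\int_0^Lxu\,dx)^2$ for
every $L$.

\section{Conclusions}

For spatially invariant plants satisfying Assumption~\ref{ass}, no finite system
of spatial ODEs generates the backstepping transformation. The feedback law has
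no finite-dimensional realization either, for all lengths if the plant has a
dominant order and for all but countably many lengths otherwise. In these cases,
an implementation by finitely many spatial ODEs is necessarily approximate. This
does not prevent stabilization, as the results of \cite{K1} on truncated
controllers show.

Two questions are not settled here. We do not know whether the exceptional set
$\mathcal X$ can be nonempty under Assumption~\ref{ass}. We have also not treated
plants with a linear Volterra term, because the preliminary transformation that
removes it in \cite{K} need not preserve spatial invariance.

\appendix
\section*{Appendices}

\section{Symbols of Fr\'echet Derivatives}\label{app:symbol}

On the words of $\cA^\circ$, define
\[
1'=0,\qquad(\omega\la)'=\partial^{-1}\circ\omega',\qquad
(\omega\lb)'=\partial^{-1}\circ(\omega+u_0\,\omega').
\]
Extend to $\cR^\circ$ by linearity, by $u_j'=\partial^j$, and by the product rule
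in the variables $u_j$. The coefficients of $c'$ lie in $\cR^\circ$, the map
$c\mapsto c'$ lowers the degree by one, and $c'$ has negative order for
$c\in\cA^\circ$.

\begin{lemma}[Properties of the symbol]\label{lem:symbol}
Let $c,c_1,c_2\in\cR^\circ$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(\partial c)'=\partial\circ c'$ and $(c_1c_2)'=c_1c_2'+c_2c_1'$.
\item $(Dc)'=\nabla c'$.
\item If $c'=0$, then $c$ is constant.
\item Let $c\in\cA^\circ$ and $c'=\sum_{j\ge1}g_j\partial^{-j}$. For smooth $u$,
the Hessian kernel $H(\xi,\eta)$ of $c[u](1)$ is smooth on
$0\le\xi\le\eta\le1$. For $i\ge1$, the coefficient of $\partial^{-i}$ in $g_j'$,
evaluated at $u$ and $x=1$, equals
$(-\partial_\xi)^{i-1}(-\partial_\eta)^{j-1}H(1,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For words, the first identity is the definition. The second follows by
induction on the total length, after composing on the left with the invertible
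element $\partial$. Both identities then extend to $\cR^\circ$.

(ii) The difference $\Delta(c)=(Dc)'-\nabla c'$ obeys the product rule, satisfies
$\Delta(\partial c)=\partial\circ\Delta(c)$, and vanishes at $u_0$. So it vanishes
at every $u_j$ and, by induction on the length, at every word.

(iii) For smooth $u$, the Fr\'echet derivative of a word is a linear Volterra
operator, with a kernel that is smooth on $\xi\le x$:
\[
\varkappa_{\omega\la}(x,\xi)=\int_\xi^x\varkappa_\omega(s,\xi)\,ds,\qquad
\varkappa_{\omega\lb}(x,\xi)=\omega[u](\xi)+\int_\xi^xu(s)\varkappa_\omega(s,\xi)\,ds .
\]
To a kernel with Taylor series $\sum_jg_j(x)(x-\xi)^{j-1}/(j-1)!$ at $\xi=x$,
associate $\sum_jg_j\partial^{-j}$. Differentiating the output of the operator in
$x$ corresponds to composing with $\partial$ on the left. By induction,
$\varkappa_\omega$ corresponds to $\omega'$. For general $c$, the nonnegative
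powers in $c'$ thus give the local part of the Fr\'echet derivative, and the
negative powers give the Taylor series of its kernel. For polynomial $u$, this
kernel is a polynomial. So $c'=0$ implies that the derivative of $c[u](1)$
vanishes at every polynomial $u$. By density, $c$ is constant.

(iv) The kernels of $c$ are polynomials, which gives the smoothness of $H$. By
the proof of (iii), $g_j[u](1)=(-\partial_\eta)^{j-1}\varkappa_c(1,\eta)$ at
$\eta=1$. Vary $u$ by a function with compact support in $(0,1)$. This shows that
the kernel of the derivative of $g_j[u](1)$ is $(-\partial_\eta)^{j-1}H(\xi,1)$.
Its Taylor coefficients at $\xi=1$ give the assertion.
\end{proof}

\section{Independence along a Formal Flow}\label{app:exp}

\begin{lemma}[No finite-dimensional relations]\label{lem:exp}
Let $\mathcal M$ be an $\FF$-vector space with a connection $\nabla$ that has no
nonzero finite-dimensional invariant subspace. Let
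$\theta_1,\dots,\theta_d\in\mathcal M$ be linearly independent, and let
$g_i\in\FF[[t]]$. If all $t$-coefficients of $\sum_ig_i(t)e^{t\nabla}\theta_i$
lie in one finite-dimensional subspace, then all $g_i$ are zero.
\end{lemma}

\begin{proof}
The ring $\FF[\nabla]$ of differential operators is a left and right principal
ideal domain, and finitely generated torsion-free modules over such a ring are
free \cite{Co}. A torsion element of $\mathcal M$ generates a finite-dimensional
invariant subspace, so $\mathcal M$ is torsion-free. The submodule generated by
the $\theta_i$ therefore has a basis $z_1,\dots,z_\rho$.

Identify this submodule $\FF$-linearly with $\FF[s]^\rho$, by sending
$\nabla^kz_l$ to $s^k$ times the $l$th unit vector. Then $\nabla$ becomes $D+s$.
If $\theta_i$ corresponds to $p_i(s)$, the given series corresponds to
\[
e^{ts}q(t,s),\qquad q=\sum_ig_i(t)\,e^{tD}p_i(s),
\]
and $q$ is a polynomial in $s$. By hypothesis, $e^{ts}q$ is also a polynomial in
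$s$. So $(t+\partial_s)^kq=0$ for some $k$, and the highest power of $s$ shows
that $q=0$. If the $g_i$ were not all zero, the lowest power of $t$ in $q=0$
would give a nontrivial linear relation among the $p_i$.
\end{proof}

\end{document}
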